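# Sharp Acceptance Rates and Exact Efficiency for Regionally Weight-preserving Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regionally weight-preserving parallel tempering holds the mass of each region of a multimodal target fixed across temperatures. For targets with iid coordinates on hypercubes, Tawn and Roberts showed that maximising the expected squared jumping distance (ESJD) gives a swap acceptance rate in $[0,0.234]$. This paper strengthens their theorem in two ways. First, the product and hypercube assumptions are removed, the optimisation is carried out over all spacings, and the lower bound $0$ is replaced by a sharp positive bound. Second, under fast mixing within regions, the exact high-dimensional limits of the asymptotic variance and the relaxation time are found for any fixed number of regions. They involve a harmonic mean of the region-to-region acceptance rates, whereas the ESJD involves an arithmetic mean. The variance-optimal spacing is unique, and the acceptance rate that governs it ranges over exactly $[0.234,1)$. Tuning by the ESJD can lose a factor exponential in the heterogeneity of the regions.

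## 1 Introduction

Parallel tempering (PT) [Geyer, 1991] samples a multimodal density $\pi$ by running replicas at several temperatures and exchanging their states. Raising $\pi$ to a power can move almost all of the mass from one mode to another, which makes PT exponentially slow [Woodard et al., 2009]. Weight-preserving tempering [Tawn et al., 2020] avoids this by renormalising each region separately. The temperatures must then be chosen.

For iid targets in dimension $d$, [Atchadé et al., 2011] and [Roberts and Rosenthal, 2014] derive spacings of order $d^{-1/2}$ and the acceptance rate $0.234$. The closest earlier result is Theorem 1 of [Tawn and Roberts, 2018], which treats $K$ hypercubes of masses $w_k$, each carrying an iid density. At spacing $\ell d^{-1/2}$, a swap between regions $j$ and $m$ has a limiting acceptance rate $r_{jm}$, and the rescaled ESJD tends to $\ell^2\sum w_jw_mr_{jm}$. At a maximiser the overall acceptance rate lies in $[0,0.234]$.

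The upper bound adapts an argument of [Sherlock, 2006] for random walk Metropolis. For that algorithm, [Sherlock and Roberts, 2009] show that mixtures of scales can give very small optimal rates, and [Yang et al., 2020] treat non-product targets.

The ESJD is only a proxy for efficiency, and [Predescu et al., 2005] already caution against judging PT by acceptance rates alone. The diffusion limit of [Tawn et al., 2020] concerns simulated tempering, which has a single replica. The analyses of [Syed et al., 2022] and [Roberts and Rosenthal, 2025] assume that swap outcomes have no memory, which fails when replicas remain in regions of different types. [Machta, 2009] studies this memory in a two-well model by estimates and simulation. General spectral gap bounds, such as the recent ones of [Rudzis, 2026], do not give limiting constants.

This paper makes two contributions.

- Theorem 1 extends the theorem of Tawn and Roberts to arbitrary regions and dependent coordinates. It gives a sharp lower bound on the optimal rate and identifies when $0.234$ is attained.
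- Theorem 2 replaces the proxy by the asymptotic variance and the relaxation time of the algorithm itself, and solves the spacing problem for the variance. The inequality for the acceptance rate is then reversed.

Section 2 defines the algorithm. Section 3 presents the two theorems and a corollary on geometric schedules, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Regionally Weight-Preserving PT Algorithm

For each $d$, let $\pi$ be a probability density on a measure space partitioned into regions $A_1,\dots,A_K$. The number $K$ and the masses $w_k=\int_{A_k}\pi>0$ do not depend on $d$. Put
$$\psi_k(\beta)=\log\int_{A_k}\pi(x)^\beta dx,\qquad \pi_k^\beta=e^{-\psi_k(\beta)}\pi^\beta\,\mathbf 1_{A_k},\qquad \pi_\beta=\sum_{k=1}^K w_k\pi_k^\beta .$$
Fix a smallest inverse temperature $b\in(0,1)$.

**Definition 1 (RWPPT algorithm).** Given a schedule $1=\beta_0>\dots>\beta_n=b$, the chain has state $(x_0,\dots,x_n)$ and target $\bigotimes_i\pi_{\beta_i}$. The kernel $S_i$ proposes to exchange $x_{i-1}$ and $x_i$, and accepts by the Metropolis rule. Let $S=n^{-1}\sum_{i=1}^nS_i$. The within-temperature move is $W=\bigotimes_iW_i$, where $W_i$ is reversible for $\pi_{\beta_i}$. One iteration is the reversible kernel $P=WSW$.

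**Definition 2 (Swap acceptance rates).** For $\beta<\beta'$, the stationary acceptance rate of a swap between replicas in regions $j$ and $m$ is
$$r_{jm}(\beta,\beta')=\iint\min\{\pi_j^\beta(x)\pi_m^{\beta'}(y),\ \pi_j^{\beta'}(x)\pi_m^\beta(y)\}\,dx\,dy .$$
The overall rate is $a_d(\beta,\beta')=\sum_{j,m}w_jw_mr_{jm}(\beta,\beta')$, and $ESJD(\beta,\beta')=(\beta'-\beta)^2a_d(\beta,\beta')$.

Because the weights are preserved, they cancel from the Metropolis ratio, and $r_{jm}=r_{mj}$.

## 3 Optimal Spacing of a RWPPT Algorithm

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For $z\geq0$ write
$$\chi(z)=\frac{\phi(z)}{\Phi(-z)},\qquad y(z)=\frac1{2\Phi(-z)} .$$
Then $\chi(z)>z$, $\chi'=\chi(\chi-z)>0$ and $y'=y\chi$. Hence $z\chi(z)$ increases strictly from $0$ to $\infty$. Let $z_*\approx1.19$ solve $z\chi(z)=2$, and put $a_*=2\Phi(-z_*)\approx0.234$.

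### 3.1 Optimal Spacing for the ESJD

The only condition on the target concerns the variance $\psi_k''(\beta)$ of $\log\pi(X)$ under $\pi_k^\beta$.

**Assumption A.** Each $\psi_k$ is finite on a neighbourhood of $[b,1]$. Moreover $\psi_k''/d$ converges uniformly on $[b,1]$ to a positive function $I_k$.

The limits $I_k$ are continuous. Define
$$\sigma_{jm}(\beta)=(I_j(\beta)+I_m(\beta))^{1/2},\qquad a_\beta(\ell)=\sum_{j,m}2w_jw_m\Phi\Big(-\frac{\ell\sigma_{jm}(\beta)}2\Big),\qquad E_\beta(\ell)=\ell^2a_\beta(\ell).$$

**Theorem 1 (Sharp ESJD-optimal spacing).** Suppose that Assumption A holds.

(i) Uniformly over all $b\le\beta<\beta'\le1$,
$$d\cdot ESJD(\beta,\beta')-E_\beta\big(\sqrt d(\beta'-\beta)\big)\to0 .$$
Fix $\beta<1$, and let $\beta_d'$ maximise $ESJD(\beta,\cdot)$ over $(\beta,1]$. Then $\sqrt d(\beta_d'-\beta)$ is bounded, and each of its limit points $\hat\ell$ maximises $E_\beta$. Along the corresponding subsequence, $a_d(\beta,\beta'_d)\to a_\beta(\hat\ell)$.

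(ii) Number the regions so that $I_1(\beta)\le\dots\le I_K(\beta)$. Every maximiser $\hat\ell$ of $E_\beta$ satisfies
$$a_*\max_{k}\ \frac{I_1(\beta)}{I_k(\beta)}(w_1+\dots+w_k)^2\ \le\ a_\beta(\hat\ell)\ \le\ a_* .\tag{1}$$
Equality holds on the right if and only if $I_1(\beta)=\dots=I_K(\beta)$.

(iii) For given weights, the infimum of $a_\beta(\hat\ell)$ over targets is exactly $a_*\min_kw_k^2$. With $\kappa=I_K(\beta)/I_1(\beta)$, the constant in the bound $a_\beta(\hat\ell)\ge a_*/\kappa$ is also best possible as $\kappa\to\infty$.

**Remark 1.** In the setting of [Tawn and Roberts, 2018], $\psi_k''/d$ does not depend on $d$. So Assumption A holds there unless $\pi$ is constant on its support in some region, in which case $E_\beta$ has no maximiser. The assumption also covers two non-product classes.

- Suppose that $A_k$ is a cone in $\mathbb R^d$ on which $-\log\pi$ is, up to an additive constant, positively homogeneous of degree $1/c_k$ about the apex. Scaling gives $I_k(\beta)=c_k/\beta^2$. Gaussian forms with arbitrary covariance are included, and all positive $c_1,\dots,c_K$ can be realised on orthants.
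- Suppose that the functions $\psi_k/d$ converge and have uniformly bounded analytic extensions to a fixed complex neighbourhood of $[b,1]$, as for Gibbs measures with a zero-free region. Vitali's theorem gives Assumption A whenever the limits have positive second derivative.

**Remark 2.** Some assumption is needed. Following the golf-course example of [Machta, 2009], take $K=1$. Let $\pi$ be proportional to $1$ on a set of measure $1$ and to $e^{-d}$ on a set of measure $e^{cd}$, where $\beta<c<1$. Then $a_d(\beta,\beta')$ tends to $1$ for $\beta'<c$ and to $0$ for $\beta'>c$, uniformly away from $c$. The ESJD-optimal acceptance rate therefore tends to $1$.

*Proof of Theorem 1.* Two lemmas are used.

**Lemma 1 (Uniform limit of the swap rates).** Write $\ell=\sqrt d(\beta'-\beta)$. For all $j,m$,
$$\sup_{b\le\beta<\beta'\le1}(1+\ell^2)\,\big|r_{jm}(\beta,\beta')-2\Phi(-\ell\sigma_{jm}(\beta)/2)\big|\to0 .$$

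**Lemma 2 (Range of the optimal rate).** Parts (ii) and (iii) hold.

They are proved in Sections 5.1 and 5.2. Summing Lemma 1 against $w_jw_m$ gives the uniform convergence in (i), together with uniform convergence of the acceptance rates. The function $E_\beta$ is continuous and positive, and it vanishes at $0$ and $\infty$. The statements about maximisers follow. $\square$

### 3.2 Optimal Spacing for the Monte Carlo Variance

The efficiency of the whole algorithm depends on the within-temperature moves. These are modelled as follows.

**Assumption B.** There is $\gamma=\gamma_d\in(0,1]$ with $\gamma\sqrt d\to\infty$ such that the following hold, with norms in $L^2(\pi_{\beta_i})$.

- For $i<n$, the kernel $W_i$ never changes the region, and $\|W_ih\|\le(1-\gamma)\|h\|$ whenever $h$ has mean zero on every region.
- For $i=n$, the same inequality holds for every $h$ of mean zero.

Thus only the hottest level crosses between regions. Below, $n$ is of order $\sqrt d$, so a replica relaxes within its region between the swap proposals that involve it. Exact redraws, as in the model of [Machta, 2009], give $\gamma=1$.

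**Definition 3 (Schedule with profile $\ell$).** A *profile* is a continuous function $\ell:[b,1]\to(0,\infty)$. Put $L=\int_b^1d\beta/\ell(\beta)$. For $t\in[0,1]$, define $\beta(t)$ by $\int_{\beta(t)}^1d\beta/\ell(\beta)=Lt$. The schedule has $n=\lceil L\sqrt d\,\rceil$ and $\beta_i=\beta(i/n)$.

The spacing near $\beta$ is then $(\ell(\beta)+o(1))d^{-1/2}$, uniformly in $\beta$. For $f\in\mathbb R^K$ define
$$\bar r_t(j,m)=2\Phi\Big(-\frac{\ell(\beta(t))\,\sigma_{jm}(\beta(t))}2\Big),\qquad Q_t(f)=\frac12\sum_{j,m}w_jw_m\frac{(f(j)-f(m))^2}{\bar r_t(j,m)} .$$
For non-constant $f$, define a probability distribution on pairs of regions and an associated mean by
$$\mu_f(j,m)=\frac{w_jw_m(f(j)-f(m))^2}{2\operatorname{Var}_wf},\qquad H(\beta,\ell)=\sum_{j,m}\frac{\mu_f(j,m)}{2\Phi(-\ell\sigma_{jm}(\beta)/2)} .$$
So $1/H$ is a harmonic mean of acceptance rates.

For an observable $F$, let $v(F)=\lim_{N\to\infty} N^{-1}\operatorname{Var}\sum_{s=1}^NF(x_0^{(s)})$ be the asymptotic variance at the cold level, in stationarity. Let $D(h)=\langle h,(I-P)h\rangle$. The relaxation time is the inverse spectral gap $t_{\rm rel}=\sup_h\operatorname{Var}h/D(h)$.

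**Theorem 2 (Exact efficiency and optimal spacing).** Suppose that $K\ge2$, that Assumptions A and B hold, and that the schedule has profile $\ell$. Let $F=F_d$ have bounded variance under $\pi$. Suppose that its regional means $f(k)=\mathbb E_\pi[F\mid A_k]$ do not depend on $d$ and are not all equal.

(i) The asymptotic variance satisfies
$$\frac{v(F)}{d\operatorname{Var}_wf}\to T(\ell):=2\int_b^1\frac{d\beta}{\ell(\beta)}\int_b^1\frac{H(\beta,\ell(\beta))}{\ell(\beta)}\,d\beta .$$

(ii) The relaxation time, counted in sweeps of $n$ iterations, satisfies $t_{\rm rel}/(nd)\to L^2\Lambda$, where
$$\Lambda=\sup\Big\{\int_0^1Q_t(u(t))\,dt:\ u\in H^1([0,1];\mathbb R^K),\ u(0)=0,\ \int_0^1\operatorname{Var}_wu'(t)\,dt=1\Big\}.$$

(iii) Exactly one profile minimises $T$. It is characterised by
$$\ell\,\partial_\ell H(\beta,\ell)-H(\beta,\ell)=\lambda\quad\text{at }\ell=\ell(\beta)\text{ for every }\beta,\qquad\text{where }\lambda=\frac1L\int_b^1\frac{H}{\ell}\,d\beta .\tag{2}$$
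Its acceptance rate $\hat a=\int_0^1\sum_{j,m}\mu_f(j,m)\bar r_t(j,m)\,dt$ satisfies
$$a_*\le1/\lambda\le\hat a<1 .$$
One has $\hat a=a_*$ if and only if, at each $\beta$, all pairs with $f(j)\ne f(m)$ share the same value of $\sigma_{jm}(\beta)$. Every value in $[a_*,1)$ is attained by some target and observable.

**Remark 3.** If $F=\mathbf 1_{A_k}$, then $\hat a$ is the acceptance rate of swaps between a replica in $A_k$ and one outside it, averaged over the schedule. For $K=2$, the optimal rule is to tune these cross-region swaps to $0.234$ at every level.

Suppose instead that the regions come in mirror pairs with equal weights and equal $I_k$, and that $f=\pm1$ on the two members of each pair. Then $\hat a$ is the ordinary acceptance rate averaged over the schedule. In this case the two theorems bound the same quantity from opposite sides. Both bounds are strict unless all the $I_k$ coincide.

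*Proof of Theorem 2.* The chain is first reduced to the sequence of occupied regions. The reduced chain is then bounded above and below.

Let $\eta_i$ be the index of the region containing $x_i$. Under the target these *labels* are iid with law $w$. A *label function* is a function of $\eta_0,\dots,\eta_{n-1}$, and $\Pi$ denotes conditional expectation given these $n$ labels. Let $\nabla_ig$ be the change in $g$ when $\eta_{i-1}$ and $\eta_i$ are exchanged. Put $r_i(j,m)=r_{jm}(\beta_i,\beta_{i-1})$ and
$$\mathcal D(g)=\frac12\sum_{i=1}^n\mathbb E\big[r_i(\eta_{i-1},\eta_i)(\nabla_ig)^2\big].$$

Let $Q^{(i)}$ be $Q_t$ with $r_i$ in place of $\bar r_t$. By Lemma 1, $r_i/\bar r_{i/n}\to1$ uniformly in $i$. In particular, the $r_i$ are bounded away from zero for large $d$.

For $u_1,\dots,u_n\in\mathbb R^K$, write $\omega_i=u_i(\eta_i)-u_i(\eta_{i-1})$. Exchangeability and the Cauchy–Schwarz inequality give
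$$\sum_{i=1}^n\mathbb E\big[(u_i(\eta_{i-1})-u_i(\eta_i))g\big]=\frac12\sum_{i=1}^n\mathbb E[\omega_i\nabla_ig]\le\Big(\sum_{i=1}^nQ^{(i)}(u_i)\Big)^{1/2}\mathcal D(g)^{1/2}.\tag{3}$$

**Lemma 3 (Reduction to labels).** Every label function $g$ satisfies $D(g)=\mathcal D(g)/n$. Every square-integrable $h$ satisfies
$$\gamma\|h-\Pi h\|^2\le D(h),\qquad\mathcal D(\Pi h)\le(n+4/\gamma)D(h).$$

**Lemma 4 (Near equality in (3)).** Let $u:[0,1]\to\mathbb R^K$ be continuous, $u_i=u(i/n)$ and $q=\int_0^1Q_t(u(t))\,dt$. There are label functions $g_n$ with
$$\frac12\sum_i\mathbb E[\omega_i\nabla_ig_n]=nq+o(n),\qquad\mathcal D(g_n)=nq+o(n).$$

**Lemma 5 (Sharp Poincaré inequality).** Uniformly over label functions $g$, $\operatorname{Var}g\le(\Lambda+o(1))\,n^2\,\mathcal D(g)$.

**Lemma 6 (Optimal profile).** Part (iii) holds.

These lemmas are proved in Sections 5.3–5.6. It remains to deduce (i) and (ii). Note that $1/\gamma=o(n)$ and $n^2\sim L^2d$.

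For (i), centre $F$ and regard it as the function $F(x_0)$. The spectral theorem gives
$$v(F)=2\sup_h\frac{\langle F,h\rangle^2}{D(h)}-\operatorname{Var}F .$$
Take $u\equiv f$. For a label function $g$, the left side of (3) telescopes to $\langle f(\eta_0),g\rangle=\langle F,g\rangle$, because $f(\eta_n)$ is centred and independent of $g$. Hence (3) and Lemma 3 give
$$\langle F,h\rangle\le\langle F,\Pi h\rangle+\|F\|\,\|h-\Pi h\|\le\Big[\Big((n+4/\gamma)\sum_iQ^{(i)}(f)\Big)^{1/2}+\gamma^{-1/2}\|F\|\Big]D(h)^{1/2}.$$
Thus $v(F)\le2n^2(q+o(1))$, and the choice $h=g_n$ gives the reverse inequality. Finally, $2L^2q=T(\ell)\operatorname{Var}_wf$ by the change of variable $\beta=\beta(t)$.

For (ii), write $\operatorname{Var}h=\operatorname{Var}\Pi h+\|h-\Pi h\|^2$. Lemmas 3 and 5 give $t_{\rm rel}\le(\Lambda+o(1))n^3$.

Conversely, let $u$ be a $C^1$ path that is admissible for $\Lambda$, with each $u(t)$ centred under $w$. Put $\Gamma=\sum_{x=0}^{n-1}(u_{x+1}-u_x)(\eta_x)$. Then $\operatorname{Var}\Gamma\sim1/n$, and the left side of (3) equals $\langle\Gamma,g\rangle$. By Lemma 4,
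$$t_{\rm rel}\ge\frac{n\operatorname{Var}g_n}{\mathcal D(g_n)}\ge\frac{n\langle\Gamma,g_n\rangle^2}{\operatorname{Var}\Gamma\cdot\mathcal D(g_n)}\sim n^3q .$$
Such paths give values of $q$ arbitrarily close to $\Lambda$. $\square$

### 3.3 Geometric Temperature Spacings

The profile $\ell(\beta)=s\beta$ gives the geometric schedule $\beta_i=b^{i/n}$. Corollary 1 of [Tawn and Roberts, 2018] shows that such a schedule maximises the ESJD when all regions share one exponent. The next result allows different exponents and measures the cost of tuning by the ESJD.

**Corollary 1.** In the setting of Theorem 2, suppose that $I_k(\beta)=c_k/\beta^2$. Put
$$H_f(s)=\sum_{j,m}\mu_f(j,m)\,y\big(s\sqrt{c_j+c_m}/2\big).$$

(i) The variance-optimal schedule is geometric, with $s$ the unique solution of $sH_f'(s)=2H_f(s)$. For every $s>0$,
$$\frac{v(F)}{d\operatorname{Var}_wf}\to2(\log b)^2\frac{H_f(s)}{s^2},\qquad\frac{t_{\rm rel}}{nd}\to\frac{4(\log b)^2}{\pi^2}\max_f\frac{H_f(s)}{s^2}.$$

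(ii) Fix $w$ and any non-constant $f$, and take $c_1=1$ and $c_2=\dots=c_K=\kappa$. At an ESJD-optimal $s$, each of the two limits exceeds its minimum over $s$ by a factor of at least
$$\exp\{(z_*^2/4+o(1))\kappa\}\quad\text{as }\kappa\to\infty,\qquad z_*^2/4\approx0.354 .$$

*Proof.* Here $H(\beta,s\beta)=H_f(s)$, so (2) reduces to $sH_f'=2H_f$. This has a solution because $sH_f'/H_f$ tends to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. It is unique by Theorem 2(iii).

Also $L=|\log b|/s$, and $Q_t(f)=H_f(s)\operatorname{Var}_wf$ does not depend on $t$. Wirtinger's inequality $\int\operatorname{Var}_wu\le(4/\pi^2)\int\operatorname{Var}_wu'$ is an equality for $u(t)=\sin(\pi t/2)f$. Hence $\Lambda=(4/\pi^2)\max_fH_f(s)$, which proves (i).

For (ii), $\beta^{-2}E_\beta(s\beta)=2w_1^2s^2\Phi(-s/\sqrt2)+O(1/\kappa)$ uniformly in $s$. So the ESJD-optimal $s$ tends to $\sqrt2z_*$. Some $m$ has $f(m)\ne f(1)$, and $y(z)\ge e^{z^2/2}$. Therefore $H_f(s)\ge\mu_f(1,m)e^{s^2(1+\kappa)/8}$. On the other hand, $s=\kappa^{-1/2}$ makes both limits $O(\kappa)$. $\square$

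## 4 Conclusion and Further Work

The ESJD theory of weight-preserving tempering needs no product structure, and its optimal acceptance rate obeys the sharp bounds (1). When the regions differ, however, the ESJD rewards the swaps that are easiest to accept. The variance and the relaxation time are governed by the hardest cross-region swaps, since a replica must pass every other replica on its way through the schedule. The relevant acceptance rate should then be at least $0.234$.

Theorem 2 relies on the idealised dynamics of Assumption B, and its optimum is over schedules with a continuous profile. Irregular schedules, slow mixing within regions and non-reversible swap orders are not treated here.

## 5 Appendix

### 5.1 Proof of Lemma 1

Put $\epsilon=\beta'-\beta$. For independent $X\sim\pi_j^\beta$ and $Y\sim\pi_m^{\beta'}$, the log acceptance ratio is
$$B=\epsilon\log\frac{\pi(X)}{\pi(Y)}-[\psi_j(\beta')-\psi_j(\beta)]+[\psi_m(\beta')-\psi_m(\beta)].$$
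For $s\in[0,1]$,
$$\begin{aligned}\log\mathbb Ee^{sB}={}&[\psi_j(\beta+s\epsilon)-(1-s)\psi_j(\beta)-s\psi_j(\beta')]\\&+[\psi_m(\beta'-s\epsilon)-(1-s)\psi_m(\beta')-s\psi_m(\beta)].\end{aligned}$$
Each bracket is an error of linear interpolation. So for some $\xi,\xi'\in[\beta,\beta']$,
$$\log\mathbb Ee^{sB}=-\tfrac12s(1-s)\epsilon^2\big(\psi_j''(\xi)+\psi_m''(\xi')\big).\tag{4}$$

Since $\min(1,e^B)=e^{B/2}e^{-|B|/2}$, it follows that $r_{jm}\le\mathbb Ee^{B/2}\le e^{-c\ell^2}$ for a constant $c>0$ and all large $d$. The Gaussian expression satisfies a bound of the same form. This settles all sequences along which $\ell\to\infty$.

By compactness, it remains to treat sequences along which $\beta$ and $\ell$ converge. Let $\tau$ be the limit of $\ell\sigma_{jm}(\beta)$. Then $\epsilon\to0$, and (4) tends to $-s(1-s)\tau^2/2$.

Tilt the law of $B$ by $e^{B/2}$. The tilted moment generating function tends to $e^{s^2\tau^2/2}$ for $|s|\le1/2$. So the tilted law converges weakly to $N(0,\tau^2)$ [Curtiss, 1942]. With $Z$ standard Gaussian,
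$$r_{jm}\to e^{-\tau^2/8}\,\mathbb Ee^{-\tau|Z|/2}=2\Phi(-\tau/2).\qquad\square$$

### 5.2 Proof of Lemma 2

Suppress $\beta$. The function $G(z)=2z^2\Phi(-z)$ satisfies $zG'/G=2-z\chi(z)$. So it increases up to $z_*$ and decreases afterwards. Moreover,
$$E(\ell)=\sum_{j,m}\frac{4w_jw_m}{\sigma_{jm}^2}\,G\Big(\frac{\ell\sigma_{jm}}2\Big).$$

*Lower bound.* Put $\ell_k=2z_*/\sqrt{2I_k}$. Every term of $E$ decreases for $\ell>\ell_1$, so $\hat\ell\le\ell_1$. At $\ell=\ell_k$, every pair with $j,m\le k$ has acceptance rate at least $a_*$. Hence
$$a(\hat\ell)=\frac{E(\hat\ell)}{\hat\ell^2}\ge\frac{E(\ell_k)}{\ell_1^2}\ge a_*\frac{I_1}{I_k}(w_1+\dots+w_k)^2.$$

*Upper bound.* This is the Jensen argument of [Sherlock, 2006] and [Tawn and Roberts, 2018], with the equality case added. Let $Z=\hat\ell\sigma_{JM}/2$, where $J$ and $M$ are independent with law $w$. The equation $E'(\hat\ell)=0$ reads $\mathbb E[Z\phi(Z)]=2\mathbb E\,\Phi(-Z)$.

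As a function of $\Phi(-z)\in(0,1/2)$, the quantity $z\phi(z)$ has second derivative $-2z/\phi(z)<0$. Define $\bar z$ by $\Phi(-\bar z)=\mathbb E\,\Phi(-Z)$. Jensen's inequality gives $\bar z\chi(\bar z)\ge2$, so $a(\hat\ell)=2\Phi(-\bar z)\le a_*$. Equality holds exactly when $Z$ is constant, that is, when all the $I_k$ agree.

*Sharpness.* Only the ratios of the $I_k$ matter, and all ratios occur by Remark 1. They also occur in the class of Tawn and Roberts: take marginals proportional to $e^{t_kx}$ on unit intervals, with $t_k$ small.

Take $I_1=2$ and $I_k=2\kappa$ for $k\ge2$, and let $\kappa\to\infty$. For fixed weights, $E(\ell)=w_1^2G(\ell)+O(1/\kappa)$ uniformly in $\ell$. Thus $\hat\ell\to z_*$ and $a(\hat\ell)\to a_*w_1^2$. Choosing the lightest region as region 1 proves the first claim.

For the second, take $K=2$ and $w_1^2=(1+\delta)/\kappa$, with $\delta>0$ fixed. Uniformly in $\ell$,
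$$\kappa E(\ell)=(1+\delta)G(\ell)+w_2^2G(\ell\sqrt\kappa)+O(w_1).$$
The maximum is at least $(1+\delta)G(z_*)$, whereas any sequence $\ell\to0$ gives at most $G(z_*)+o(1)$. So $\hat\ell$ stays away from $0$, and $G(\hat\ell\sqrt\kappa)\to0$. Hence $\hat\ell\to z_*$ and $\kappa\,a(\hat\ell)\to(1+\delta)a_*$. Since $\delta$ is arbitrary, the constant is best possible. $\square$

### 5.3 Proof of Lemma 3

Write $\mathcal S_i(h)=\langle h,(I-S_i)h\rangle$. This is the square of a seminorm and is at most $2\|h\|^2$. A label function $g$ satisfies $Wg=g$ and $\sum_i\mathcal S_i(g)=\mathcal D(g)$, which proves the first claim.

For general $h$, put $\tilde h=Wh$ and $g=\Pi h=\Pi\tilde h$. Both $W$ and $\Pi$ are tensor products over the levels, so Assumption B gives $\|\tilde h-g\|\le(1-\gamma)\|h-g\|$. Therefore
$$D(h)=\|h\|^2-\|\tilde h\|^2+\frac1n\sum_i\mathcal S_i(\tilde h)\ \ge\ \gamma\|h-g\|^2+\frac1n\sum_i\mathcal S_i(\tilde h).\tag{5}$$

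Let $h_i$ be the conditional expectation of $\tilde h$ given $\eta_0,\dots,\eta_{n-1},x_{i-1},x_i$. The self-adjoint operator $S_i$ preserves the space of functions of these variables, so it commutes with this projection. Hence $\mathcal S_i(h_i)\le\mathcal S_i(\tilde h)$.

The $x_i$ are conditionally independent given $\eta_0,\dots,\eta_{n-1}$. For indices $i$ of one parity, the functions $h_i-g$ are therefore projections of $\tilde h-g$ onto mutually orthogonal subspaces. Thus $\sum_i\|h_i-g\|^2\le2\|h-g\|^2$. The triangle inequality now gives
$$\mathcal D(g)^{1/2}\le\Big(\sum_i\mathcal S_i(\tilde h)\Big)^{1/2}+2\|h-g\| .$$
By Cauchy–Schwarz and (5), the right side is at most $\big((n+4/\gamma)D(h)\big)^{1/2}$. $\square$

### 5.4 Proof of Lemma 4

The test function is a linear function plus a corrector, as in Varadhan's non-gradient method [Kipnis and Landim, 1999, Chapter 7]. The corrector is a sum over ordered pairs of levels. Such sums are familiar from the ABC model of [Evans et al., 1998].

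Put $\alpha_t(j,m)=(u(t;m)-u(t;j))/\bar r_t(j,m)$, which is antisymmetric in $(j,m)$. It suffices to find label functions with
$$\sum_{i=1}^n\big\|\nabla_ig_n-\alpha_{i/n}(\eta_{i-1},\eta_i)\big\|^2=o(n).\tag{6}$$
Both conclusions then follow from Cauchy–Schwarz and the convergence of Riemann sums.

Let $p_t(m)=\sum_jw_j\alpha_t(j,m)$, and write
$$\alpha_t(j,m)=p_t(m)-p_t(j)+R_t(j,m).$$
The array $R_t$ is antisymmetric and has $w$-mean zero in each argument. Given $\delta>0$, choose arrays $\tilde R_t$ with these two properties that are Lipschitz in $t$ and satisfy $\tilde R_1=0$ and $\int_0^1\max_{j,m}|R_t-\tilde R_t|^2dt<\delta$. Piecewise linear interpolation followed by a cutoff near $t=1$ achieves this. Define
$$g=\sum_{0\le x<i\le n}p_{i/n}(\eta_x)-\frac12\sum_{0\le x<x'\le n}\tilde R_{x'/n}(\eta_x,\eta_{x'}).$$
This does not depend on $\eta_n$.

Exchange $\eta_{i-1}$ and $\eta_i$. The first sum changes by $p_{i/n}(\eta_i)-p_{i/n}(\eta_{i-1})$. In the second term, the pair $(x,x')=(i-1,i)$ contributes $\tilde R_{i/n}(\eta_{i-1},\eta_i)$, and the total over pairs with $x'>i$ is unchanged. With $\Delta_i=\tilde R_{i/n}-\tilde R_{(i-1)/n}$, the remaining change is
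$$e_i=\frac12\sum_{x<i-1}\big[\Delta_i(\eta_x,\eta_i)-\Delta_i(\eta_x,\eta_{i-1})\big].$$

Given $\eta_{i-1}$ and $\eta_i$, these summands are independent, centred and $O(1/n)$. Hence $\|e_i\|^2=O(1/n)$ uniformly in $i$. The left side of (6) is therefore at most $2\delta n+o(n)$. Letting $\delta\to0$ sufficiently slowly with $n$ proves (6). $\square$

### 5.5 Proof of Lemma 5

*A deterministic inequality.* Let $\varphi_0,\dots,\varphi_{n-1}\in\mathbb R^K$ and $u_i=\sum_{x<i}\varphi_x$. Then
$$\sum_{i=1}^nQ^{(i)}(u_i)\le\Lambda_n\sum_{x=0}^{n-1}\operatorname{Var}_w\varphi_x,\qquad\Lambda_n=(\Lambda+o(1))n^2.\tag{7}$$
To see this, normalise so that $\sum_x\operatorname{Var}_w\varphi_x=n$. Let $u(t)$ interpolate the values $u(i/n)=u_i/n$ linearly, starting from $u(0)=0$. This path is admissible for $\Lambda$, and it is $\frac12$-Hölder with constant $1$ in the seminorm $\operatorname{Var}_w^{1/2}$. So $n^{-1}\sum_iQ^{(i)}(u_i/n)=\int_0^1Q_t(u(t))\,dt+o(1)$, uniformly over such paths. This gives (7).

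*Moving one label through the others.* Let $g=\sum_Ug_U$ be the orthogonal Hoeffding decomposition of a centred label function [Efron and Stein, 1981]. Here $U$ ranges over the non-empty subsets of $\{0,\dots,n-1\}$. For $1\le k\le n$, put
$$V_k=\sum_{|U|\le k}|U|\,\|g_U\|^2.$$

Let $J,\zeta_1,\dots,\zeta_n$ be iid with law $w$. For $0\le x\le n$, define
$$Y_x=\sum_{U\ni x}g_U,\qquad\varphi_x=\sum_{U\ni x,\ |U|\le k}g_U ,$$
both evaluated at $\eta=(\zeta_1,\dots,\zeta_x,J,\zeta_{x+1},\dots,\zeta_n)$. Thus $Y_x$ is $g$, evaluated at this configuration, minus its mean over $J$. In particular $Y_n=0$.

Each $\varphi_x$ has mean zero in $J$ for fixed $\zeta$, and so does $u_i=\sum_{x<i}\varphi_x$. Orthogonality and summation by parts give
$$V_k=\sum_x\|\varphi_x\|^2=\sum_x\langle\varphi_x,Y_x\rangle=\sum_{i=1}^n\langle u_i,Y_{i-1}-Y_i\rangle=-\sum_{i=1}^n\mathbb E[u_i\nabla_ig].\tag{8}$$
In the $i$th term of the last sum, $\nabla_ig$ is evaluated at the configuration with $\eta_{i-1}=J$ and $\eta_i=\zeta_i$.

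Split $u_i=\bar u_i+(u_i-\bar u_i)$, where $\bar u_i$ is the average of $u_i$ over $\zeta_i$. Given the labels other than $\eta_{i-1}$ and $\eta_i$, the term $\bar u_i$ is a function of $\eta_{i-1}$ alone. The argument for (3) therefore bounds its contribution to (8) by
$$\Big(\sum_i\mathbb E\,Q^{(i)}(\bar u_i)\Big)^{1/2}\mathcal D(g)^{1/2},$$
where $Q^{(i)}$ acts on the variable $J$. By Jensen's inequality, and then (7) for each fixed $\zeta$,
$$\sum_i\mathbb E\,Q^{(i)}(\bar u_i)\le\sum_i\mathbb E\,Q^{(i)}(u_i)\le\Lambda_nV_k .$$

Each Hoeffding component of $\varphi_x$ involves fewer than $k$ of the $\zeta_i$. Writing $\mathbb E_{\zeta_i}$ for the average over $\zeta_i$, it follows that
$$\sum_i\|u_i-\bar u_i\|^2\le n\sum_x\sum_i\|\varphi_x-\mathbb E_{\zeta_i}\varphi_x\|^2\le nkV_k .$$
Also $\sum_i\|\nabla_ig\|^2\le C^2\mathcal D(g)$ for a constant $C$, since the $r_i$ are bounded away from zero. Substituting these bounds into (8) yields
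$$V_k\le\big(\sqrt{\Lambda_n}+C\sqrt{nk}\,\big)^2\,\mathcal D(g).$$

In particular $V_n=O(n^2)\,\mathcal D(g)$. Taking $k=\lceil\sqrt n\,\rceil$,
$$\operatorname{Var}g\le V_k+V_n/k\le(\Lambda+o(1))\,n^2\,\mathcal D(g).\qquad\square$$

### 5.6 Proof of Lemma 6

*Uniqueness.* Write $T=2LL'$, where $L'=\int H\,d\beta/\ell$. The function $\log y(z)$ is strictly convex in $\log z$, because its derivative in that variable is $z\chi(z)$. By Hölder's inequality, $\log T$ is a strictly convex functional of $\log\ell$. Its derivative in a continuous direction $\xi$ is
$$\int_b^1\xi(\beta)\Big[\frac{\ell\,\partial_\ell H-H}{L'}-\frac1L\Big]\frac{d\beta}{\ell}.$$
So a profile minimises $T$ if and only if (2) holds, and there is at most one such profile.

*Existence.* Since $y''=y(\chi^2+\chi')>0$, the function $\ell\,\partial_\ell H-H$ is strictly increasing in $\ell$. It tends to $-1$ as $\ell\to0$. It tends to $\infty$ as $\ell\to\infty$, because $\ell\,\partial_\ell H/H\to\infty$ uniformly in $\beta$. For each $\lambda\geq1$, the first equation in (2) therefore has a unique solution $\ell_\lambda(\beta)$, jointly continuous in $(\lambda,\beta)$.

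Consider $\int(H-\lambda)\,d\beta/\ell_\lambda$, with $H$ evaluated at $\ell_\lambda$. It is positive at $\lambda=1$, since $H>1$. As $\lambda\to\infty$, both $\ell_\lambda$ and $\lambda/H=\ell\,\partial_\ell H/H-1$ tend to $\infty$ uniformly, so the integral becomes negative. Any zero of it gives a solution of (2).

*The acceptance rate.* Let $t$ be uniform on $[0,1]$, and let $(J,M)\sim\mu_f$ be independent of $t$. At the optimal profile, put $Z=\ell(\beta(t))\sigma_{JM}(\beta(t))/2$. Then $\mathbb E\,y(Z)=\lambda$ and $\hat a=\mathbb E[1/y(Z)]$. Averaging (2) over $t$ gives
$$\mathbb E[y(Z)Z\chi(Z)]=2\,\mathbb E\,y(Z).\tag{9}$$

Regard $y(z)z\chi(z)$ as a function of $y$. Its derivative is
$$z\chi+1+z\chi'/\chi=1+z(2\chi-z).$$
The $z$-derivative of this expression is $2(\chi-z)+2z\chi'>0$. So the function is strictly convex in $y$.

Define $\bar z$ by $y(\bar z)=\lambda$. Jensen's inequality and (9) give $\bar z\chi(\bar z)\le2$. Hence $\bar z\le z_*$, and $1/\lambda\ge a_*$. A second use of Jensen's inequality gives $\hat a\ge1/\lambda$, while $\hat a<1$ because $Z>0$.

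If $\hat a=a_*$, then $Z$ is constant, which forces the stated condition on the $\sigma_{jm}$. Conversely, under that condition the profile with $Z\equiv z_*$ solves (2).

*Attainment.* Take $K=3$, $f=(1,-1,0)$ and $w=(\frac{1-\theta}2,\frac{1-\theta}2,\theta)$. Take $I_k=c_k/\beta^2$ with $c_1=c_2=1$. The pairs that involve region 3 have total $\mu_f$-mass $\theta$.

Given $z\in(0,z_*)$, set $z'=z_*^2/z$. Choose $s$ and $c_3$ so that $s/\sqrt2=z$ and $s\sqrt{1+c_3}/2=z'$. The profile $s\beta$ solves (2) when
$$(1-\theta)\,y(z)\big(2-z\chi(z)\big)=\theta\,y(z')\big(z'\chi(z')-2\big).$$
This equation determines $\theta\in(0,1)$ continuously in $z$, and then $\hat a=(1-\theta)/y(z)+\theta/y(z')$. As $z\uparrow z_*$, $\hat a\to a_*$. As $z\downarrow0$, $\theta\to0$ and $\hat a\to1$. So every value in $(a_*,1)$ occurs, and $a_*$ itself occurs whenever $K=2$. $\square$

## References

Atchadé, Y. F., Roberts, G. O., and Rosenthal, J. S. (2011). Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. *Statistics and Computing*, 21:555–568.

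Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Annals of Mathematical Statistics*, 13:430–433.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

Evans, M. R., Kafri, Y., Koduvely, H. M., and Mukamel, D. (1998). Phase separation in one-dimensional driven diffusive systems. *Physical Review Letters*, 80:425–429.

Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. *Computing Science and Statistics*, 23:156–163.

Kipnis, C. and Landim, C. (1999). *Scaling Limits of Interacting Particle Systems*. Springer.

Machta, J. (2009). Strengths and weaknesses of parallel tempering. arXiv:0908.0012.

Predescu, C., Predescu, M., and Ciobanu, C. V. (2005). On the efficiency of exchange in parallel tempering Monte Carlo simulations. arXiv:physics/0410275.

Roberts, G. O. and Rosenthal, J. S. (2014). Minimising MCMC variance via diffusion limits, with an application to simulated tempering. *Annals of Applied Probability*, 24:131–149.

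Roberts, G. O. and Rosenthal, J. S. (2025). Quantifying the speed-up from non-reversibility in MCMC tempering algorithms. arXiv:2501.16506.

Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

Sherlock, C. (2006). *Methodology for Inference on the Markov Modulated Poisson Process and Theory for Optimal Scaling of the Random Walk Metropolis*. PhD thesis, Lancaster University.

Sherlock, C. and Roberts, G. O. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. arXiv:0909.0856.

Syed, S., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *Journal of the Royal Statistical Society B*, 84:321–350.

Tawn, N. G. and Roberts, G. O. (2018). Optimal temperature spacing for regionally weight-preserving tempering. arXiv:1810.05845.

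Tawn, N. G., Roberts, G. O., and Rosenthal, J. S. (2020). Weight-preserving simulated tempering. *Statistics and Computing*, 30:27–41.

Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 14:780–804.

Yang, J., Roberts, G. O., and Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. arXiv:1904.12157.
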